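# Bayesian Vote Manipulation from Samples: Tight Bounds and an Exponential Barrier for STV

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Tang, Procaccia and Boutilier proposed computing a manipulation strategy from sampled vote profiles. For positional scoring rules with $m$ alternatives and $c$ manipulators, they showed that $O(cm\log(cm)+c^2)$ samples suffice at constant accuracy and confidence. We determine how far such guarantees can be improved when beliefs are arbitrary, so that votes may be correlated. Every scoring rule can be manipulated near-optimally from $O(m)$ samples, and Borda needs $\Omega(m)$. We also find the exact order for $k$-approval. Copeland and maximin need $\Theta(m\min\{c,m\}\log m)$ samples for all $c\ge2$. Single transferable vote (STV) needs $\Theta(cm\log m)$ samples, the most that any rule can need, as long as $c\le2^{(1-\beta)m}$ for a fixed $\beta>0$. For sufficiently large coalitions it needs $\Theta(2^m m\log m)$. The lower bounds apply to every algorithm and have optimal dependence on accuracy and confidence. Finally, we show that no distribution-free sample size suffices to estimate the welfare loss caused by the exactly optimal Borda strategy.

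## 1 INTRODUCTION

A coalition that wants to sway an election seldom knows how the other voters will vote. In the *Bayesian manipulation problem* of Lu et al. [12], it holds a probabilistic belief about their profile, and it seeks the ballots most likely to elect its candidate. Lu et al. solve this problem by sampling profiles and selecting the strategy that wins on the most samples. The method is meant for arbitrary rules and arbitrary beliefs. They bound the number of samples for scoring rules and, separately, for $k$-approval (their Propositions 4 and 5).

That analysis leaves two questions. It gives no lower bound, so a better analysis or a better algorithm might need far fewer samples. It also gives no guarantee beyond scoring rules, so we do not know whether some rules are intrinsically harder to learn to manipulate.

We answer both questions for several standard rules. For large $m$, the number of samples needed to come within a small $\varepsilon$ of the optimum with confidence $1-\delta$ is $\Theta((D+\log(1/\delta))/\varepsilon^2)$, with $D$ as follows.

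| Rule | Range | $D$ |
|---|---|---|
| Borda | all $c$ | $m$ |
| $k$-approval, $2\le k<m$ | all $c$ | $h\log(N/h)$ |
| Copeland, maximin | $c\ge2$ | $m\min\{c,m\}\log m$ |
| STV | $c\le2^{(1-\beta)m}$, $\beta>0$ fixed | $cm\log m$ |
| STV | $c$ sufficiently large given $m$ | $2^m m\log m$ |

Here $N=\min\{m-1,c(m-k)+1\}$ and $h=\min\{c(k-1),\lfloor N/2\rfloor\}$.

In every row, the algorithm of [12] is optimal up to a constant factor. Its guarantee for scoring rules can be made linear in $m$ and independent of $c$. For arbitrary rules, however, the term $cm\log m$ cannot be improved, even for exponentially large coalitions. Except in the last row, our hard instances have a number of sincere voters polynomial in $m$ and $c$.

A large VC dimension does not by itself give these lower bounds. A manipulator never wants to lose, so there are no negative examples. If one strategy dominates all others on a shattered set, that set requires no samples. Our constructions must therefore store much information in the coalition's ballots and also prevent *any* strategy from hedging between the possible contents.

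## 2 BACKGROUND

### 2.1 VOTING RULES

Votes are rankings of a set $A$ of $m$ alternatives. The coalition supports $d\in A$, and we call the other alternatives *rivals*.

A *positional scoring rule* awards $\alpha_i$ points for position $i$, where $\alpha_1\ge\dots\ge\alpha_m$. Borda has $\alpha_i=m-i$, and $k$-approval awards one point to each of the first $k$ positions. The *margin* of $a$ over $b$ is the number of votes ranking $a$ above $b$ minus the number ranking $b$ above $a$. *Copeland* awards a point for each positive margin, and a fixed amount in $[0,1]$ for each zero margin. *Maximin* selects the alternative with the smallest *worst defeat*, meaning the largest margin of another alternative over it. For these rules, ties go against $d$, as in [12].

Under *STV*, the *tally* of $a$ in a set $S$ is the number of votes ranking $a$ first among $S$. Starting from $S=A$, an alternative of least tally is eliminated until one remains. Ties are resolved by an arbitrary fixed order.

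### 2.2 MANIPULATION AND INFORMATION

The closest work is [12], and we know of no earlier lower bounds for its sampling problem. Conitzer, Sandholm and Lang [5] study the computational cost of manipulating under uncertainty. Holliday, Kristoffersen and Pacuit [11] compare rules experimentally by how well neural networks learn to manipulate them. Dey and Bhattacharyya [7] bound the number of sampled *ballots* needed to predict the winner of one election with a clear margin.

Compilation complexity [3, 17] is the logarithm of the number of distinguishable ways in which a subelectorate can vote. It yields upper bounds for our problem, but these grow without limit in $c$, and it yields no lower bounds. The logarithmic factors we find are reminiscent of those in the VC dimension of unions [8].

### 2.3 STANDARD TOOLS

**Uniform convergence** [15, Theorem 6.8]. For a family of events of VC dimension $V$, a sample of size $O((V+\log(1/\delta))/\varepsilon^2)$ estimates all their probabilities within $\varepsilon/2$, with probability $1-\delta$.

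**Sign patterns.** Any $s$ affine functions of $k$ real variables have at most $\sum_{i\le k}2^i\binom si\le(2s+1)^k$ sign patterns in $\{-,0,+\}^s$.

**Codes** (Gilbert's argument [10]). For every $\eta>0$ there is $\theta>0$ with the following property. If $K\ge2$ and $Y\subseteq[K]^W$ has at least $K^{\eta W}$ words, then $Y$ contains at least $K^{\eta W/2}$ words at pairwise Hamming distance at least $\theta W$. Greedy selection gives this, since a ball of radius $\theta W$ has at most $(eK/\theta)^{\theta W}$ words.

**Testing** [16, Chapter 2]. Suppose $T$ samples identify which of $P_1,\dots,P_M$ generated them, with error probability at most $\delta$ in each case. Fano's inequality gives $T\max_i\mathrm{KL}(P_i\|\mu)\ge(1-\delta)\ln M-\ln2$ for every $\mu$. The Bretagnolle–Huber inequality gives $T\,\mathrm{KL}(P_1\|P_2)\ge\ln(1/(4\delta))$.

## 3 A GENERAL LOWER BOUND FRAMEWORK

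### 3.1 THE MODEL

A *belief* is a distribution over profiles of $n$ sincere votes, and a *strategy* is a list of $c$ votes. A strategy *wins* on a profile if together they elect $d$. It is *$\varepsilon$-optimal* if its winning probability is within $\varepsilon$ of the maximum.

Let $T^*$ be the least number of independent samples from which some algorithm, for every $n$ and every belief, returns an $\varepsilon$-optimal strategy with probability at least $1-\delta$. The algorithm may be randomized and computationally unbounded. We say that the rule has *sample dimension* $O(D)$ if
$$T^*=O\!\left(\frac{D+\log(1/\delta)}{\varepsilon^2}\right),$$
and likewise for $\Omega$ and $\Theta$. Throughout, $\delta\le1/8$, $\varepsilon$ is below a small absolute constant, and $m$ is above a large absolute constant.

Let $V$ be the VC dimension of the strategies' winning sets. By uniform convergence, the algorithm of [12] attains sample dimension $O(V)$. There are $(m!)^c$ strategies, so for every rule
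$$V=O(cm\log m).\tag{1}$$

### 3.2 FROM MANY OPTIMA TO LOWER BOUNDS

It is enough to exhibit one belief with many optimal strategies that behave differently. Two strategies *disagree* on a profile if exactly one of them wins there.

**Lemma 1.** *Suppose a belief $\mu$ has $M\ge2$ optimal strategies, any two of which disagree with probability at least $\rho$. For $\varepsilon\le\rho/10$, we have $T^*=\Omega(\rho^2(\log M+\log(1/\delta))/\varepsilon^2)$.*

*Proof.* Let $F_1,\dots,F_M$ be their losing sets, all of $\mu$-measure $p$. Put $\gamma=5\varepsilon/\rho\le1/2$, and let $P_i$ have density $1+\gamma p-\gamma\mathbf 1_{F_i}$ with respect to $\mu$.

Let $F$ be the losing set of any strategy. Optimality under $\mu$ gives $\mu(F\setminus F_i)\ge\mu(F_i\setminus F)$, so
$$P_i(F)-P_i(F_i)=(1+\gamma p)\mu(F\setminus F_i)-(1+\gamma p-\gamma)\mu(F_i\setminus F)\ge\tfrac\gamma2\,\mu(F\triangle F_i).$$
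An $\varepsilon$-optimal strategy for $P_i$ thus has $\mu(F\triangle F_i)\le2\rho/5$, and this identifies $i$.

Bounding KL divergence by $\chi^2$ divergence gives $\mathrm{KL}(P_i\|\mu)\le\gamma^2$ and $\mathrm{KL}(P_1\|P_2)\le2\gamma^2$. Hence
$$T^*\gamma^2\ge\tfrac78\ln M-\ln2,\qquad 2T^*\gamma^2\ge\ln\tfrac1{4\delta}\ge\max\{\ln2,\tfrac13\ln\tfrac1\delta\}.$$
Together these prove the claim. □

In most of our constructions a strategy stores an array, and a profile guesses every entry of one row. The strategy loses if some guess is right.

**Lemma 2.** *Fix $\eta>0$, and let $K\ge2$ and $K/5\le J\le K$. Consider profiles $\mathbf u(i,\tau)$ of a common size, for $i\in[B]$ and $\tau\in[K]^J$. Say that $(i,\tau)$ hits an array $y\in[K]^{B\times J}$ if $\tau_j=y_{ij}$ for some $j$. Say that a strategy stores $y$ if it loses on $\mathbf u(i,\tau)$ exactly when $(i,\tau)$ hits $y$.*

*Suppose that at least $K^{\eta BJ}$ arrays can be stored, and that one of the following holds.*

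*(a) For every strategy there is an array such that the strategy loses whenever that array is hit.*

*(b) Each $\mathbf u(i,\tau)$ has a mirror profile of the same size, and every strategy wins on exactly one of the two.*

*Then the sample dimension is $\Omega(BJ\log K)$, with constants depending only on $\eta$.*

*Proof.* Draw $(i,\tau)$ uniformly. In case (a), let $\mu$ be the law of $\mathbf u(i,\tau)$. Every strategy wins with probability at most $(1-1/K)^J$, with equality if it stores an array. In case (b), also replace the profile by its mirror with probability $1/2$. Every strategy then wins with probability $1/2$. In both cases, strategies that store arrays are optimal.

Choose at least $K^{\eta BJ/2}$ storable arrays at pairwise distance at least $\theta BJ$. Suppose two of them, $y$ and $y'$, differ in $g$ entries of row $i$. A random $\tau$ misses that row of $y$ with probability $(1-1/K)^J\ge1/4$. Given this, it hits $y'$ with probability at least $1-e^{-g/K}\ge g/(2K)$. Averaging over $i$, the two strategies disagree with probability at least $\theta J/(8K)\ge\theta/40$. Apply Lemma 1. □

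## 4 POSITIONAL SCORING RULES

Moving $d$ to the top of a ballot never hurts it under a scoring rule. In this section we may therefore restrict attention to strategies that rank $d$ first, as the optimization of [12] does. Let $x_a$ be the total score that a strategy gives to $a$.

**Theorem 3.** *For every $c$, every positional scoring rule has sample dimension $O(m)$, and Borda has sample dimension $\Theta(m)$.*

*Proof.* The upper bound is the usual argument for orthants. Each profile determines thresholds $r_a$ such that a strategy wins iff $x_a<r_a$ for all rivals $a$. Take a shattered set of profiles. For each member, some strategy loses on that member alone. Hence each member has a rival at which its threshold is strictly the smallest in the set. These rivals are distinct, so $V\le m-1$.

For the lower bound, we first show how to impose caps on $x$. The $m$ cyclic shifts of a ranking give equal Borda scores, and one adjacent swap in this block transfers a point between two chosen alternatives. Thus any integer vector $f$ with sum zero is a Borda score vector up to an additive constant. Given a proper subset $Q$ of the rivals and integer caps $0\le t_a\le c(m-2)$ for $a\in Q$, take
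$$f_d=0,\qquad f_a=c(m-1)-1-t_a\quad(a\in Q),\tag{2}$$
and give the other rivals nonpositive entries that make the sum zero. A strategy ranking $d$ first wins iff $x_a\le t_a$ for all $a\in Q$. Unmodified blocks pad all these profiles to a common size $O(cm^3)$.

Let $Q$ consist of $B=\lfloor m/2\rfloor-1$ pairs, and give both members of pair $i$ the cap $c(2i-1)$. The belief $\mu$ lowers the cap of one uniformly random member of $Q$ by $c$.

The original caps sum to $2cB^2$. Every strategy gives $Q$ at least $c(0+1+\dots+(2B-1))=2cB^2-cB$ points. A strategy that meets the original caps can therefore meet at most $B$ of the $2B$ lowered caps. So no strategy wins with probability above $1/2$.

Now let all manipulators cast the same ballot, placing pair $i$ in the positions worth $2i-2$ and $2i-1$, in either order. These $2^B$ strategies win with probability $1/2$. Two that differ on $g$ pairs disagree with probability $g/B$. Pass to a code and apply Lemma 1. □

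For $k$-approval the answer depends on whether approvals or disapprovals are scarce.

**Theorem 4.** *Let $2\le k<m$, $N=\min\{m-1,c(m-k)+1\}$ and $h=\min\{c(k-1),\lfloor N/2\rfloor\}$. Then $k$-approval has sample dimension $\Theta(h\log(N/h))$.*

*Proof. Upper bound.* Consider the distinct rivals found for a shattered set in the previous proof. Each of the corresponding thresholds is violated by some strategy, so it is at most $c$. A strategy that wins on the whole set has $x_a<c$ at all these rivals. There are only $c(m-k)$ disapprovals, so $V\le N$. This settles the case $h=\lfloor N/2\rfloor$.

Otherwise $h=c(k-1)<(m-1)/2$, which implies $N\ge m/2$. There are at most $\binom{m+h}h$ vectors $x$, so $V=O(h\log(N/h))$.

*Lower bound.* Any integer vector with entries in $[0,n]$ and sum $kn$ is the score vector of $n$ votes. To see this, list each alternative consecutively as often as its score, and deal the list cyclically to the voters.

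If $k\ge3$, let $N'=\min\{N,m-2\}$ and $h'=\min\{c(k-2),\lfloor N'/2\rfloor\}$. If $k=2$, let $N'=N=m-1$ and $h'=\min\{c,\lfloor N'/4\rfloor\}$. In both cases $h'\log(N'/h')=\Theta(h\log(N/h))$.

Choose a set $Q$ of $N'$ rivals and, if $k\ge3$, a further rival $z$. Choose integers $o_a\in[0,c]$ for the rivals, with sum $c(k-1)-h'$, such that $o_a\le c-1$ on $Q$ and $o_z=c$. This is possible by the definition of $h'$ and because $N'-h'\le c(m-k)$.

Let $\ell$ be an integer in $[N'/(6h'),N'/(2h')]$. The belief draws a uniformly random $\ell$-subset $R\subseteq Q$ and imposes the caps $t_a=o_a+\mathbf 1[a\in Q\setminus R]$. It does so by giving sincere score $\lambda$ to $d$ and $\lambda+c-1-t_a$ to each rival, where $\lambda$ is a large multiple of $k$.

The total of these scores does not depend on $R$, and we can make it divisible by $k$. If $k\ge3$, we raise the vacuous cap $t_z$ by less than $k$. If $k=2$, the range for $\ell$ contains two consecutive integers, and we choose the right parity. Since $m>k$, a polynomially large $\lambda$ then makes the scores realizable.

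A strategy that ever wins has $x\le o+\mathbf 1_Q$. Since its rivals receive $c(k-1)$ points, it has $x_a=o_a+1$ on at least $h'$ members of $Q$, and it wins only if $R$ avoids them. For each $h'$-subset $H\subseteq Q$, there is a strategy with $x=o+\mathbf 1_H$, which wins exactly when $R$ avoids $H$. All these strategies are therefore optimal.

Let $H$ take one element from each of $h'$ disjoint groups of size $q=\lfloor N'/h'\rfloor\ge2$. A code gives at least $q^{h'/2}$ such sets with $|H'\setminus H|\ge\theta h'$ pairwise. The set $R$ avoids $H$ with probability at least $1-\ell h'/N'\ge1/2$. Given this, it meets $H'$ with probability at least $1-(1-\theta h'/N')^\ell\ge1-e^{-\theta/6}$. Apply Lemma 1. □

Thus the bound $\log\binom{m+ck-1}{ck-1}$ of [12] has the right order when $2\le k\le m/2$ and $ck\le m$. Elsewhere it can be far too large. For veto ($k=m-1$) it is always $\Omega(m)$, while the true order is $\min\{c,m\}$.

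## 5 COPELAND AND MAXIMIN

**Theorem 5.** *For every $c\ge2$, Copeland and maximin have sample dimension $\Theta(m\min\{c,m\}\log m)$.*

Let $x(b,a)$ be the number of manipulators ranking $b$ above $a$. A *clause* consists of a rival $a$, called its *center*, and other rivals $b$, called its *leaves*, with integer thresholds $t_b$. A strategy *satisfies* the clause if $x(b,a)\ge t_b$ for some leaf $b$. Both rules can test many clauses at once.

**Lemma 6.** *Take one or more clauses on pairwise disjoint sets of rivals, involving at most $m/4$ rivals in total. For each of the two rules there is a sincere profile with the following properties. A strategy that violates a clause loses. A strategy that ranks $d$ first and satisfies every clause wins. The size of the profile is $O(cm^2)$ and does not depend on the clauses.*

*Proof.* We may assume $0\le t_b\le c+1$. By the McGarvey–Debord construction [6, 13], an antisymmetric integer matrix whose off-diagonal entries are $O(c)$ and of equal parity is the margin matrix of $O(cm^2)$ votes. Pairs of opposite votes equalize the sizes. So we need only specify sincere margins $\sigma$, to which the coalition adds $2x-c$.

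*Maximin.* Pick an unused rival $z$ and a center $a_1$. Set $\sigma(z,d)=2c$ and $\sigma(a_1,z)=2c+2$. Set $\sigma(d,b)=2c+2$ for every rival $b\ne z$ that is not a center. For each leaf $b$ of a center $a$, set $\sigma(b,a)=2c+2-2t_b$. All other pairs have margin zero.

The worst defeat of $d$ is at least $c$, with equality if the coalition ranks $d$ first. Every rival that is not a center has worst defeat at least $c+2$. A center has worst defeat above $c$ exactly when its clause is satisfied. This gives both properties.

*Copeland.* For each leaf $b$ of a center $a$, set $\sigma(b,a)=c+1-2t_b$. Then $b$ beats $a$ if $x(b,a)\ge t_b$, and loses to $a$ otherwise. We fix every other contest with a margin of $\pm(c+1)$, as follows.

Let $Q$ be the set of rivals in the clauses, and let $F$ be the remaining rivals, so that $f=|F|>2|Q|$. Let $d$ beat $F$ and lose to $Q$, so its score is $f$. Let each member of $F$ beat at most $f/2$ others in $F$. Fix the remaining contests within $Q$ arbitrarily. Leaves lose to all of $F$. Each center beats just enough members of $F$ to have score $f$ if it beats all its leaves.

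Leaves and members of $F$ score less than $f$. So $d$ wins iff every center loses to one of its leaves. □

We build strategies from $\lfloor c/2\rfloor$ pairs of ballots, plus one fixed ballot with $d$ first if $c$ is odd. For an arbitrary strategy and rivals $a,b$, let $\xi(a,b)$ be $x(a,b)-\lfloor c/2\rfloor$, less one more if $c$ is odd and the fixed ballot ranks $a$ above $b$. Then $\xi(a,b)=-\xi(b,a)$, and clauses can be written in terms of $\xi$.

As in Erdős and Moser [9], one pair of ballots can act on many *blocks* $(L_1,R_1),\dots,(L_q,R_q)$, where all these sets of rivals are disjoint. The pair is
$$d\succ L_1\succ R_1\succ\dots\succ L_q\succ R_q\succ U,\qquad d\succ\bar U\succ\bar L_q\succ\bar R_q\succ\dots\succ\bar L_1\succ\bar R_1,$$
where $U$ contains the other rivals and a bar reverses the internal order. It contributes $1$ to $\xi$ on each $L_s\times R_s$, $-1$ on the reversed pairs, and $0$ elsewhere. Spare pairs use no blocks.

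*Proof of Theorem 5. Upper bound.* On a given profile, the outcome is determined by the signs of the margins and of their differences. These are at most $m^4$ affine functions of the at most $m^2$ numbers $x(a,b)$. Hence $2^V\le(2Vm^4+1)^{m^2}$, so $V=O(m^2\log m)$. Combine this with (1).

*Plan for the lower bound.* To each entry of an array we assign a list of clauses, indexed by the alphabet, that cannot all be satisfied. Entries in the same row use disjoint rivals. The profile $\mathbf u(i,\tau)$ tests, through Lemma 6, clause $\tau_j$ of entry $(i,j)$ for every $j$. Condition (a) of Lemma 2 then holds. A strategy with $d$ first stores an array if it violates exactly one clause of each entry.

*Small coalitions: $2\le c\le\sqrt m$.* Let $J=\lfloor\sqrt{m/8}\rfloor$ and $g=\min\{\lfloor c/2\rfloor,J\}$. Take rivals $a_{ji}$ and $b_{jt}$ for $j\in\mathbb Z_J$ and $i,t\in[J]$. Rows are indexed by $(s,i)\in[g]\times[J]$. The entry in column $j$ has the $K=J+1$ clauses
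$$C_t:\ \xi(b_{j+s,t},a_{ji})\le0\quad(t\in[J]),\qquad C_{J+1}:\ \xi(b_{j+s,t},a_{ji})\ge1\text{ for some }t.$$
Clause $C_t$ has center $b_{j+s,t}$, and $C_{J+1}$ has center $a_{ji}$. They cannot all hold.

Let $y$ be any array with entries in $[J]$. For $s\in[g]$, let the $s$th pair of ballots use the blocks
$$\bigl(\{b_{j+s,t}\},\ \{a_{ji}:y_{(s,i),j}=t\}\bigr),\qquad j\in\mathbb Z_J,\ t\in[J].$$
Different values of $s$ affect different pairs of rivals, so this strategy stores $y$. Lemma 2 with $\eta=1/2$ gives $\Omega(gJ^2\log J)=\Omega(cm\log m)$.

*Large coalitions: $c>\sqrt m$.* Let $B=\lfloor m/16\rfloor$ and $J=\min\{\lfloor c/8\rfloor,B\}$. Take rivals $a_i,a_i'$ for $i\in\mathbb Z_B$ and $b_j,b_j'$ for $j\in[J]$. The entry in row $s\in\mathbb Z_B$ and column $j$ uses the cycle $(v_0,v_1,v_2,v_3)=(a_i,b_j,a_i',b_j')$, where $i=s+j$. Subscripts of $v$ are read modulo 4.

For $1\le r\le4J$, let $E_r$ be the statement
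$$\xi(v_{r+1},v_r)\ge\lceil r/4\rceil.$$
Let $E_0$ be true and $E_{4J+1}$ false. By antisymmetry of $\xi$, each implication $E_r\Rightarrow E_{r+1}$, for $0\le r\le4J$, is a clause with center $v_{r+1}$. These $K=4J+1$ clauses cannot all hold. If the four values $\xi(v_{r+1},v_r)$ all equal some $e\in\{0,\dots,J\}$, then only clause $4e$ fails.

It remains to store many arrays with few ballots. Let $q=\lceil\sqrt J\rceil$, and choose words $p_i,w_j\in[q]^J$. For each coordinate $t\in[J]$, use one pair of ballots with blocks
$$\bigl(\{b_j:w_j(t)=\kappa\},\ \{a_i:p_i(t)=\kappa\}\bigr),\qquad\kappa\in[q].$$
Do the same for the other three sides of the cycles. This takes $8J\le c$ ballots. All four values on the cycle for $(i,j)$ now equal $\operatorname{ag}(p_i,w_j)$, the number of coordinates where the two words agree.

We claim that for some $w_1,\dots,w_J$, the map $p\mapsto(\operatorname{ag}(p,w_j))_{j\in[J]}$ takes at least $J^{J/5}$ values. We use Chvátal's idea of random Mastermind queries [4]. Choose $p,p'$ and all $w_j$ independently and uniformly. The probability that $p$ and $p'$ agree in more than $J/2$ coordinates is at most $2^Jq^{-J/2}$.

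Otherwise they differ in some number $k\ge J/2$ of coordinates. Then $\operatorname{ag}(p,w_j)-\operatorname{ag}(p',w_j)$ is a sum of $X\sim\mathrm{Bin}(k,2/q)$ independent fair signs. It vanishes with probability at most
$$\mathbb E\,(X+1)^{-1/2}\le\Bigl(\mathbb E\,\tfrac1{X+1}\Bigr)^{1/2}\le\sqrt{\tfrac q{2(k+1)}}\le\sqrt{q/J},$$
independently for each $j$. So $p$ and $p'$ have the same image with probability at most $2^{J+1}J^{-J/4}\le J^{-J/5}$. Some choice of the $w_j$ achieves this bound. A map with $M$ values has collision probability at least $1/M$, which proves the claim.

The words $p_i$ can be chosen separately, so at least $J^{BJ/5}\ge K^{BJ/10}$ arrays can be stored. Lemma 2 gives $\Omega(BJ\log J)=\Omega(m\min\{c,m\}\log m)$. □

## 6 SINGLE TRANSFERABLE VOTE

The preceding rules see the coalition through polynomially many totals. Under STV, the sincere votes can steer the count so that it inspects one manipulator's ballot among exponentially many.

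**Theorem 7.** *The sample dimension of STV satisfies the following bounds.*

1. *For every $c$, it is $O(\min\{c,2^m\}\,m\log m)$ and $\Omega(\min\{c,2^m/m^2\})$.*
2. *For fixed $\beta\in(0,1)$ and $c\le2^{(1-\beta)m}$, it is $\Theta(cm\log m)$. The constants, and the least admissible $m$, depend on $\beta$.*
3. *There is $c_0(m)$ such that it is $\Theta(2^m m\log m)$ for all $c\ge c_0(m)$.*

We begin with the construction that inspects a ballot. Its contests between paired alternatives follow an idea from the NP-hardness proof of Bartholdi and Orlin [1].

**Lemma 8.** *Let $L=\lceil\log_2(2m)\rceil$, let $K\ge2$ be a power of two, and suppose $\ell+3K+L+1\le m$. Put $c'=\min\{c,\binom\ell{\lfloor\ell/2\rfloor}\}$. Then STV has sample dimension $\Omega(c'K\log K)$, even with $O(cm^2)$ sincere voters.*

*Proof.* We use the following rivals:

- a set $Z$ of size $\ell$, with distinct subsets $Z_1,\dots,Z_{c'}$ of size $\lfloor\ell/2\rfloor$;
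- a set $I$ of $K$ *items*;
- $u_1,\dots,u_{K-1}$ and $e_1,\dots,e_K$, named so that a tie between $u_k$ and $e_k$ eliminates $u_k$;
- *boosters* $g_0,\dots,g_L$.

We apply Lemma 2 with one column and alphabet $\{0,1\}$. A row is a triple $(i,a,t)$ with $i\in[c']$, $a\in I$ and $t\in[\log_2K]$. Given a row and a guess $\tau$, call $e_k$ *marked* if bit $t$ of $k-1$ equals $\tau$.

Put $H=K(c+1)$, $H_k=4H+k(c+1)$ and $G=6H\cdot2^L\ge12Hm$. The sincere votes are listed below. Their order after $d$ is irrelevant.

| Number of votes | Ranking | Range |
|---|---|---|
| $H_k$ | $u_k\succ e_k\succ d$ | $k<K$ |
| $H_k$ | $e_k\succ d$ | $k<K$ |
| $8H$ | $z\succ d$ | $z\in(Z\setminus Z_i)\cup\{a,e_K\}$ |
| $6H\cdot2^j$ | $g_j\succ e_1\succ\dots\succ e_K\succ d$ | $0\le j<L$ |
| $G$ | $g_L\succ(\text{all marked }e_k)\succ d$ | |
| $G+2H$ | $d$ | |

All these profiles have the same size, which is $O(cm^2)$. We follow the count for an arbitrary strategy, which adds at most $c<H$ to any tally.

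*Stage 1.* The rivals with no sincere first-place votes are eliminated. These are $Z_i$, $I\setminus\{a\}$, and any unused rivals.

*Stage 2.* For $k=1,\dots,K-1$ in turn, $u_k$ and $e_k$ have the two lowest tallies, both in $[H_k,H_k+c]$. If $e_k$ is eliminated first, $u_k$ follows at once. Otherwise $u_k$ is eliminated, and $e_k$ survives the stage with a tally in $[8H,10H)$. Let $k^*$ be the least index of a surviving $e_k$. It exists because $e_K$ survives.

*Stage 3.* Next $g_0$ is eliminated, since its tally is below $7H$ and all others are at least $8H$. This lifts $e_{k^*}$ to at least $14H$. Every remaining rival other than $e_{k^*}$ and the boosters has tally below $10H$. These rivals are eliminated next, and their sincere votes pass to $d$.

The boosters $g_1,\dots,g_L$ are then eliminated in order. Indeed, when the turn of $g_j$ comes, its tally is below $6H\cdot2^j+H$, while $e_{k^*}$, $d$ and the later boosters have at least $6H\cdot2^j+2H$.

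*Final round.* Apart from the $G$ sincere votes of $g_L$, the tally of $e_{k^*}$ lies in $[G+2H,G+4H)$, and that of $d$ lies in $[G+2H,G+2H+9Hm]$. Those $G$ votes therefore decide the election. So $d$ loses iff $e_{k^*}$ is marked. The index $k^*$ does not depend on $\tau$, which establishes condition (a).

To store an array, choose any function $s_i:I\to[K]$ for each $i\le c'$. Let manipulator $i$ vote
$$Z_i\succ s_i^{-1}(1)\succ u_1\succ s_i^{-1}(2)\succ\dots\succ u_{K-1}\succ s_i^{-1}(K)\succ\cdots,$$
and let any further manipulators rank $d$ first.

Consider row $(i,a,t)$. Throughout Stage 2, the ballot of any other manipulator $i'\le c'$ counts for a member of the nonempty set $Z_{i'}\setminus Z_i$. Ballot $i$ counts for $u_k$ in contest $k$ if $k<s_i(a)$, and for $a$ otherwise. So $e_k$ is eliminated when $k<s_i(a)$, and each later contest is a tie that $e_k$ survives. Hence $k^*=s_i(a)$.

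The stored entry is bit $t$ of $s_i(a)-1$. All $c'K\log_2K$ bits can thus be prescribed, and Lemma 2 applies with $\eta=1$. □

Very large coalitions can store more by controlling the tallies in all subsets separately. These tallies are the summary of STV used in [3]. The next lemma is an integer version of the triangularity behind the Block–Marschak inversion [2].

**Lemma 9.** *Let $f(S,a)$, for $a\in S\subseteq A$, be integers with $\sum_{a\in S}f(S,a)=0$ for each $S$. For every sufficiently large $\nu$, there is a profile of $\nu\,m!$ votes in which the tally of $a$ in $S$ is always $\nu\,m!/|S|+f(S,a)$.*

*Proof.* Start with $\nu$ copies of every ranking. Take a vote that lists $A\setminus S$, then $a$, then $b$, and swap $a$ with $b$. This transfers one unit from $a$ to $b$ in $S$. It changes no tally in a set that is not contained in $S$. We can therefore correct the sets in decreasing order of size. The swaps needed do not depend on $\nu$, so enough votes are available when $\nu$ is large. □

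*Proof of Theorem 7. Upper bounds.* Run STV simultaneously on $V$ shattered profiles. Fix the history up to the round with $k$ alternatives left, and let $V_S$ be the number of profiles whose remaining set is $S$. Their next eliminations depend on the signs of $V_S\binom k2$ affine functions of the coalition's $k$ tallies in $S$. By the AM–GM inequality, the number of possible continuations in this round is at most
$$\prod_{|S|=k}(1+m^2V_S)^m\le\Bigl(1+m^2V\big/\tbinom mk\Bigr)^{m\binom mk}.$$
Multiplying over $k=2,\dots,m$ and using concavity of the logarithm gives
$$2^V\le(1+m^3V/2^m)^{m2^m}.$$
Writing $V=\lambda m2^m$, we obtain $2^\lambda\le1+m^4\lambda$, so $\lambda=O(\log m)$. With (1), this proves all the upper bounds.

*Lower bounds in parts 1 and 2.* Use Lemma 8 and $\binom\ell{\lfloor\ell/2\rfloor}\ge2^\ell/(\ell+1)$. For part 1, take $K=2$ and $\ell=m-L-7$. For part 2, take $\ell=\lceil(1-\beta/2)m\rceil$, and let $K$ be the largest power of two not exceeding $\beta m/7$.

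*Lower bound in part 3.* Reserve a rival $z$, and form $k=\lfloor(m-2)/3\rfloor$ disjoint ordered triples of other rivals. Consider the acyclic digraph on the $W=2^{m-2}$ sets that contain $d$ and $z$. It has an arc from $S$ to $S\setminus t$ for each triple $t\subseteq S$, so it has $kW/8$ arcs.

At each vertex, match as many incoming arcs to outgoing arcs as possible. This partitions the arcs into $\sum_S(\mathrm{out}(S)-\mathrm{in}(S))^+$ directed paths. For uniformly random $S$, the difference $\mathrm{out}(S)-\mathrm{in}(S)$ has mean zero and variance $k/4$. Hence there are at most $W\sqrt k/4$ paths.

Cut the paths into segments of $J=K=\lfloor\sqrt k/4\rfloor$ arcs and discard the remainders. At most $kW/16$ arcs are lost, so the number $B$ of segments satisfies $BJ\ge kW/16$. The segments are the rows of our array, and their arcs are its entries.

Given an array, we obtain a strategy from Lemma 9. For an arc that leaves $S$, has triple $(p,q,r)$ and carries the entry $y$, prescribe $f(S,p)=2y$ and $f(S,q)=-2y$. All other values are zero. These prescriptions are compatible because the triples are disjoint, and they can be realized for all arrays once $c$ is large enough. The $c\bmod m!$ leftover manipulators cast fixed distinct rankings. We add one copy of every other ranking to each sincere profile, which cancels their effect.

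Now fix a segment $S_1\to\dots\to S_{J+1}$ and guesses $\tau$. We build the sincere profile with Lemma 9, using an integer $\Lambda$ much larger than $c+m!+K$. In any set of size at least two, we can force a chosen elimination against every strategy by prescribing $-\Lambda$ for that alternative and $+\Lambda$ for another.

Force the count from $A$ to $S_1$. At $S_j$ for $j\le J$, with triple $(p,q,r)$, prescribe
$$p:\ -\Lambda-2\tau_j,\qquad q:\ -\Lambda+2\tau_j,\qquad r:\ -\Lambda-1,\qquad d:\ 3\Lambda+1,$$
and zero for the other members. One of $p,q,r$ is then eliminated.

- If it is $p$ or $q$, force out the other one and then $r$, reaching $S_{j+1}$.
- If it is $r$, force out $d$.

At $S_{J+1}$, force out $z$. In every set that contains $d$ and a rival but not $z$, force out a rival. No set receives two prescriptions. Exchanging the forced eliminations of $d$ and $z$ gives a mirror profile, so condition (b) holds. We use the same $\nu$ for all these profiles.

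Against the strategy above, the tallies of $p,q,r$ in $S_j$ are, up to a common constant,
$$2(y-\tau_j),\qquad-2(y-\tau_j),\qquad-1.$$
Thus $r$ is eliminated first exactly when $\tau_j=y$. Every array can therefore be stored, and Lemma 2 gives $\Omega(BJ\log K)=\Omega(2^m m\log m)$. □

## 7 ESTIMATING THE IMPACT ON SOCIAL WELFARE

Lu et al. also use samples to estimate *regret*: the sincere score of the sincere winner minus the sincere score of the manipulated winner. For Borda, regret lies in $[0,c(m-1)]$, so guessing the midpoint has error at most $c(m-1)/2$. The expected regret of the strategy that an algorithm returns is easily estimated from fresh samples. For the *optimal* strategy, a simple example shows that in the worst case samples barely improve on the guess.

**Proposition 10.** *Consider Borda with $m\ge4$. Fix any $T$ and any $\Delta<(c(m-2)-1)/2$. No estimator using $T$ samples is, for every belief, within $\Delta$ of the optimal strategy's expected regret with probability at least $2/3$. This holds even for beliefs with a unique optimal strategy.*

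*Proof.* Fix rivals $a,b$. Use (2) to give the rivals other than $a$ the caps $0,c,\dots,c(m-3)$, with cap $0$ on $b$. Call this profile $\mathbf u_a$. To beat $b$, every manipulator must rank $d$ first and $b$ last. Working upward, the other caps determine the rest of each ballot. So the only winning strategy has everyone cast one particular ranking $d\succ a\succ\dots\succ b$. Define $\mathbf u_b$ symmetrically.

In a third profile $\mathbf u_0$, let $a$ and $b$ lead all others by more than $c(m-1)$, with $b$ ahead of $a$ by $c(m-2)-1$. No strategy wins on $\mathbf u_0$, and the two strategies above have regret $c(m-2)-1$ and $0$ there. Pad the three profiles to equal size.

Consider the two beliefs with mass $1-\eta$ on $\mathbf u_0$ and mass $\eta$ on $\mathbf u_a$ or on $\mathbf u_b$. Each has a unique optimal strategy. As $\eta\to0$, the difference between their expected regrets tends to $c(m-2)-1>2\Delta$. Meanwhile the total variation distance between their samples is at most $T\eta$, which tends to zero. □

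## 8 CONCLUDING REMARKS

In the ranges we have settled, optimizing over sampled profiles uses data as efficiently as any method can. The amount of data depends sharply on the rule. For large coalitions it is linear in $m$ for Borda, slightly more than quadratic for Copeland and maximin, and exponential for STV. These obstacles to manipulation hold regardless of computing power.

They are worst-case statements, and our hard beliefs correlate the sincere votes. We do not know whether STV still requires exponentially many samples when votes are independent and identically distributed. We have also left open the exact order for a single Copeland or maximin manipulator, and a factor polynomial in $m$ for STV between the ranges of parts 2 and 3 of Theorem 7.
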